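# When Does Nesting Matter? A Zero–One Law for the Nested Gaussian Process Posterior

Claude

*Autonomous unpublished manuscript*

**Abstract**

The nested Gaussian process (nGP) prior of Zhu and Dunson adds a Gaussian drift to the equation defining the Bayesian smoothing spline of order $m$, so that the fit can follow local features. We ask for which true curves this drift changes the posterior. For equally spaced data, unknown noise variance and the original inverse gamma hyperpriors, the answer for piecewise smooth curves is a zero–one law. If the curve or one of its first $m-1$ derivatives has a jump, the total variation distance between the nGP and spline posteriors tends to zero. If a derivative of order below $m-1$ jumps, the Bayes factor also tends to one and the drift reverts to its prior. If the curve has no such singularity and is not a polynomial of degree below $m$, the distance tends to one. Nesting then lowers the squared error by an explicit constant factor, through a global bandwidth that does not depend on the curve.

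**Key words**: Bayes factor; Local adaptivity; Marginal likelihood; Merging of posteriors; Nested Gaussian process; Smoothing spline.

## 1 Introduction

Suppose that a curve on $[0,1]$ is observed with Gaussian noise,
$$Y_j=U(t_j)+\varepsilon_j,\qquad t_j=j/J,\quad j=1,\dots,J. \tag{1}$$
The Bayesian smoothing spline (SS) treats $D^mU$ as white noise (Wahba, 1978). For curves that are quiet in some places and abrupt in others, Zhu and Dunson (2012) introduced the nGP prior
$$D^mU=A+\sigma_U\dot W_U,\qquad D^nA=\sigma_A\dot W_A, \tag{2}$$
with independent white noises and inverse gamma priors on the variances. The drift $A$ is meant to register where the curve is rough, and $A\equiv0$ gives back the SS prior. It is natural to ask when the posterior makes use of $A$.

Three lines of work bear on this question. The first gives lower bounds on rates. Linear estimators are suboptimal for spatially inhomogeneous functions (Donoho and Johnstone, 1998). So are Gaussian priors (Agapiou and Wang, 2024) and several Gaussian wavelet priors with one hyperparameter (Ročková and Rousseau, 2021). Such bounds do not tell whether two posteriors differ.

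The second and closest line concerns equivalent measures, under which predictions merge (Blackwell and Dubins, 1962; Stein, 1999). Chen et al. (2023) showed that, in low dimension, a sum of Matérn kernels of well separated smoothness is equivalent to its roughest component. These results concern curves drawn from the prior. Piecewise smooth curves have prior probability zero, and their fitted variances can tend to zero or infinity. We shall see that merging holds for some of them and fails for others.

The third line studies the scale that the marginal likelihood selects for a fixed curve (Wahba, 1985; Szabó et al., 2013; Rousseau and Szabó, 2017). In noise-free Brownian interpolation, Naslidnyk et al. (2023) relate scale estimates to quadratic variation. In (2), two scales compete at the same order, so exact constants are needed to decide between them. A statement in total variation further requires the likelihood ratio of the two models up to a factor $1+o(1)$.

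We prove that, among piecewise smooth curves other than polynomials of degree below $m$, the two posteriors merge exactly when the curve has a singularity. Otherwise they become mutually singular. Thus a single jump or kink, the kind of feature that motivates nesting, switches the nesting off. The reason is spectral: nesting can only steepen the prior spectrum, whereas the spectrum of a singularity is at least as flat as that of the SS prior.

Section 2 locates the posterior of the variances. Section 3 compares the two posteriors, and Section 4 specializes to the cubic case. Section 5 discusses limitations. Appendix A contains all proofs.

## 2 The Marginal Likelihood

### 2.1 Definitions and Assumptions

Write $\theta=(v,u,w)=(\sigma_\varepsilon^2,\sigma_U^2,\sigma_A^2)$ and $M=m+n$, where $m\ge2$ and $n\ge1$. Euclidean and $L_2$ norms are $|\cdot|$ and $\|\cdot\|$, and $H^m$ is the $L_2$ Sobolev space on $[0,1]$. For a function $g$, let $\mathbf g=(g(t_j))_{j\le J}$. Positive constants $c,C$ do not depend on $J$ or $\theta$.

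**Assumption 1.** Under $\Pi_{\rm nGP}$, the process $U$ solves (2). The initial values $D^iU(0)$, $i<m$, are $\mathsf N(0,\sigma_\mu^2)$, and $D^iA(0)$, $i<n$, are $\mathsf N(0,\sigma_\alpha^2)$. Each of $v,u,w$ has density proportional to $s^{-a-1}e^{-b/s}$. All these inputs are independent, and $a,b,\sigma_\mu,\sigma_\alpha>0$ are fixed. The prior $\Pi_{\rm SS}$ is the same with $A\equiv0$ and $w=0$.

**Assumption 2.** The data follow (1) with independent $\mathsf N(0,v_0)$ errors, $v_0>0$, and a fixed curve $U_0$ of one of two kinds.

- *Regular:* $U_0\in H^m$.
- *Singular of order $\gamma\in\{1,\dots,m\}$:*
$$U_0(t)=p(t)+\int e(t-s)\,\nu(ds),\qquad e(s)=\frac{s^{\gamma-1}}{(\gamma-1)!}1\{s\ge0\}.$$
Here $p$ is a polynomial of degree below $\gamma$, and $\nu$ is a finite signed measure on $(0,1)$ with $\Delta=\sum_s\nu(\{s\})^2>0$.

In the singular case $D^{\gamma-1}U_0$ has bounded variation, and $\Delta$ is the sum of its squared jumps. There may be infinitely many jumps. A right-continuous function that is $H^m$ on each of finitely many pieces is either regular or singular.

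Let $R_\beta$ be the covariance matrix, at the design points, of white noise integrated $\beta$ times. Let $P$ be the covariance matrix of the polynomial generated by the initial values. Given $\theta$, the vector $Y$ has covariance $v(I+K)$, where
$$K=(P+uR_m+wR_M)/v .$$
Put $f=\mathbf U_0$ and
$$S=K(I+K)^{-1},\qquad q=f'(I-S)f,\qquad Q=Y'(I-S)Y .$$
Up to a constant, minus twice the log likelihood is $\ell=J\log v+\log\det(I+K)+Q/v$.

The Cameron–Martin norm of $A$ given $w$ is $\|A\|_w^2=\sigma_\alpha^{-2}\sum_{i<n}D^iA(0)^2+w^{-1}\|D^nA\|^2$. We use the standard identities
$$q=\max_\xi\{2\xi'f-\xi'(I+K)\xi\}
=\min_{g,A}\Big\{|f-\mathbf g|^2+\frac vu\|D^mg-A\|^2+\frac v{\sigma_\mu^2}\sum_{i<m}D^ig(0)^2+v\|A\|_w^2\Big\}, \tag{3}$$
with $A=0$ for the SS prior. The last criterion is Zhu and Dunson's nested penalized sum of squares, with added terms for the initial values.

Set $N=(J\Delta/v_0)^{1/(2\gamma)}$ for a singular curve and $N=J^{1/(2m+1)}$ for a regular one. The bandwidth, the scaled variances and the scaled prior spectrum are
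$$h=\frac1N,\qquad x=\frac{Ju}{vN^{2m}},\qquad y=\frac{Jw}{vN^{2M}},\qquad k(\omega)=x\omega^{-2m}+y\omega^{-2M}.$$

### 2.2 Concentration of the Variances

Results in this subsection apply to both priors unless one is named. Let $\kappa_1\ge\dots\ge\kappa_J$ be the eigenvalues of $K$, and let $k_i=k(\pi i/N)$.

**Lemma 1.** *We have $\kappa_i\ge ck_i$ for all $i$, and $\kappa_i\le Ck_i$ for $i>M+1$. If $\phi$ is continuous and $|\phi(\kappa)|\le C\log(1+\kappa)$, then, uniformly for $v\ge J^{-2}$ and bounded $(x,y)$,*
$$\operatorname{tr}\phi(K)=\frac N\pi\int_0^\infty\phi\{k(\omega)\}\,d\omega+o(N). \tag{4}$$

Let $\psi(s)=s-1-\log s$ and $\ell_*=J+J\log(|\varepsilon|^2/J)$. Then
$$\ell-\ell_*=J\psi\{Q/(Jv)\}+\ell^\circ,\qquad \ell^\circ=J\log(Q/|\varepsilon|^2)+\log\det(I+K). \tag{5}$$
Define $\chi(\kappa)=\log(1+\kappa)-\kappa/(1+\kappa)$ and $d=1+Nx^{1/(2m)}+Ny^{1/(2M)}$. Let $\Theta_J$ be the set on which each variance present in the model lies in $[J^{-2},e^{J^2}]$.

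**Lemma 2.** *There are events $\Omega_J$ of probability tending to one on which $|\varepsilon|^2=Jv_0+O(\sqrt{J\log J})$ and, uniformly on $\Theta_J$:*

*(a) $\ell^\circ\ge c\min(q+d,J^{2/3})-C\log J$;*

*(b) if $q+d=O(N)$, then $Q=|\varepsilon|^2+O(N)$ and $\ell^\circ=q/v_0+\operatorname{tr}\chi(K)+o(N)$.*

The contribution of a singular curve is described by
$$\Psi(x,y)=\frac1\pi\int_0^\infty\frac{\omega^{-2\gamma}}{1+k(\omega)}\,d\omega .$$

**Lemma 3.** *Let $\theta$ vary with $J$ so that $(x,y)\to(\bar x,\bar y)\in[0,\infty)^2$.*

*(a) If $U_0$ is singular, then $\liminf q/(v_0N)\ge\Psi(\bar x,\bar y)$. If also $\bar x>0$, $\bar y=0$ and $v=O(1)$, then $q/(v_0N)\to\Psi(\bar x,0)$.*

*(b) Let $U_0$ be regular, $\bar x>0$ and $v=O(1)$. Then $q/N\to\|D^mU_0\|^2/\bar x$ for the SS prior, while $q/N\to0$ for the nGP prior with $w=1$.*

These lemmas lead to the limiting criterion
$$F(x,y)=\frac1\pi\int_0^\infty\chi\{k(\omega)\}\,d\omega+\begin{cases}\Psi(x,y),&U_0\text{ singular},\\ B/(v_0x),&U_0\text{ regular}.\end{cases}$$
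Here $B$ depends on the prior:
$$B_{\rm nGP}=2b,\qquad B_{\rm SS}=2b+\|D^mU_0\|^2 .$$
Put $c_m=(2m-1)/\{4m^2\sin(\pi/2m)\}$.

**Lemma 4.** *The only minimizer of $F$ on $[0,\infty)^2$ is $(x_*,0)$, where, in the singular and regular cases respectively,*
$$x_*=\left[\frac{(2\gamma-1)\sin(\pi/2m)}{(2m-1)\sin\{(2\gamma-1)\pi/2m\}}\right]^{m/\gamma},\qquad x_*=\Big(\frac B{c_mv_0}\Big)^{2m/(2m+1)} .$$

**Proposition 1.** *There is a sequence $\delta_J\to0$, with $\delta_J\ge1/\log J$, such that*
$$\Theta_J^*=\{\theta:\ |v-v_0|+|x-x_*|\le\delta_J,\ y\le\delta_J\}$$
*has posterior mass at least $1-1/J$ with probability tending to one. For a regular curve and the nGP prior, the condition $q\le\delta_JN$ can be added to $\Theta_J^*$.*

For a singular curve, both posteriors therefore concentrate where
$$u\sim x_*\Delta\,(J\Delta/v_0)^{m/\gamma-1}. \tag{6}$$
In particular $u\to\infty$ if $\gamma<m$, and $u\to\Delta$ if $\gamma=m$.

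## 3 Comparison with the Smoothing Spline Posterior

Let $T_J\in[0,1]$ be the total variation distance between the two posterior laws of the whole path $U\in C[0,1]$ together with $(u,v)$.

### 3.1 Singular Curves

Proposition 1 still allows $w/u$ to grow almost as fast as $N^{2n}$, so a finer analysis is needed. Given $(u,v,Y)$, let $\hat U$ be the SS posterior mean. The white noise $D^mU$ then has mean $z=D^m\hat U$ and covariance operator $uV$, where $0\preceq V\preceq I$.

Explicitly, let $G$ integrate a function $m$ times and evaluate it on the design, and let $\Sigma$ be the SS covariance of $Y$. Then $z=uG^*\Sigma^{-1}Y$ and $V=I-uG^*\Sigma^{-1}G$. Under the nGP, $Y$ given $(A,\theta)$ is $\mathsf N(GA,\Sigma)$. Its likelihood ratio against $A=0$ is therefore
$$L=\exp\Big[\frac1u\Big\{\langle A,z\rangle-\frac12\langle A,(I-V)A\rangle\Big\}\Big]. \tag{7}$$
Set $\nu_0=\nu$ if $\gamma=m$, and $\nu_0=0$ otherwise.

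**Lemma 5.** *For a singular curve, uniformly in $\theta\in\Theta_J^*$ and $A\in H^1$,*
$$\langle A,VA\rangle\le C\big(h\|A\|_\infty^2+h^2\|DA\|^2\big), \tag{8}$$
$$u^{-1/2}\Big|\langle A,z\rangle-\int A\,d\nu_0\Big|\le o_P(1)\|A\|_\infty+O_P(h^{1/2})\|DA\|. \tag{9}$$

**Lemma 6.** *Let $\mathsf E_w$ denote prior expectation over $A$ given $w$. For a singular curve, $\sup_{\theta\in\Theta_J^*}\mathsf E_wL^{3/2}\le C$ with probability tending to one.*

**Theorem 1.** *Let $U_0$ be singular of order $\gamma$, and let $\Lambda_0$ be the prior law of $(A,w)$. Put*
$$L_\infty=1\quad(\gamma<m),\qquad L_\infty=\exp\Big\{\frac1\Delta\Big(\int A\,d\nu-\frac12\|A\|^2\Big)\Big\}\quad(\gamma=m).$$
*Then $\bar L=\int L_\infty\,d\Lambda_0$ is finite, and the Bayes factor of nGP against SS tends to $\bar L$ in probability. With $d\Lambda=L_\infty\,d\Lambda_0/\bar L$,*
$$d_{\rm TV}\Big[\Pi_{\rm nGP}\{(U,u,v,A,w)\in\cdot\mid Y\},\ \Pi_{\rm SS}\{(U,u,v)\in\cdot\mid Y\}\otimes\Lambda\Big]\to0$$
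*in probability. In particular $T_J\to0$ in probability.*

Every posterior probability statement about $U$, local or global, is thus asymptotically the same under the two priors. The drift becomes independent of the curve. When $\gamma<m$, the limit retains no information about either $A$ or $\sigma_A$.

**Corollary 1.** *In the setting of Theorem 1, fix $t\in(0,1)$. With probability tending to one, every interval with nGP posterior probability at least $1/2$ for $U(t)$ has length at least $cJ^{-(2\gamma-1)/(4\gamma)}$, however smooth $U_0$ is near $t$.*

### 3.2 Regular Curves

For a regular curve the drift absorbs $D^mU_0$ at negligible cost, by Lemma 3(b). The curve then drops out of the criterion that determines $\sigma_U$.

**Theorem 2.** *Let $U_0\in H^m$. For either prior, let $B$ be its constant and $\bar U$ its posterior mean. Let $S_B$ be the deterministic SS smoother matrix with $v=v_0$ and $x=\{B/(c_mv_0)\}^{2m/(2m+1)}$. Then*
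$$\frac1J|\bar{\mathbf U}-f|^2=\{1+o_P(1)\}\,B^{1/(2m+1)}\Big(\frac{c_mv_0}J\Big)^{2m/(2m+1)},\qquad \frac1J|\bar{\mathbf U}-S_BY|^2=o_P\big(J^{-2m/(2m+1)}\big).$$
*Hence the ratio of the nGP squared error to the SS squared error converges in probability to*
$$\Big(\frac{2b}{2b+\|D^mU_0\|^2}\Big)^{1/(2m+1)} .$$
*If $D^mU_0\ne0$, then $T_J\to1$ in probability.*

Nesting does help here. To first order, however, the nGP estimate is an ordinary smoothing spline whose smoothing parameter depends only on $m$, $b$, $v_0$ and $J$.

**Corollary 2.** *(a) Let $U_0$ be piecewise $H^m$ and not a polynomial of degree below $m$. Then, in probability, $T_J\to1$ if $U_0\in H^m$, and $T_J\to0$ otherwise.*

*(b) For every $U_0$ in a dense $G_\delta$ subset of $C[0,1]$, we have $\liminf\mathsf ET_J=0$ and $\limsup\mathsf ET_J=1$.*

Part (b) shows that roughness alone does not imply merging, so some structure must be assumed of the singularities.

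## 4 Application to the Cubic Case

Take $m=2$ and $n=1$, the case for which Zhu and Dunson write out their algorithm. Their simulations adapt four functions of Donoho and Johnstone (1994), and Theorem 1 covers three of the originals. The values assigned at finitely many jump points are immaterial, by contiguity.

Blocks and HeaviSine have $\gamma=1$. The posterior concentrates at $\sigma_U^2\sim J\Delta^2/(9v_0)$, and $(A,\sigma_A)$ reverts to its prior. Credible intervals have length at least of order $J^{-1/4}$, even where the curve is constant.

Bumps has $\gamma=2$, and $\sigma_U^2$ converges to the sum of the squared changes of slope. The drift has the nondegenerate limit $\Lambda$ but has no asymptotic effect on inference about $U$.

These limits do not contradict the published simulations, which show 128 observations per function and do not use the hierarchical SS posterior as a comparator. They do show that the two posteriors cannot keep differing on these three curves as $J$ grows.

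## 5 Discussion

The inner level of the nGP changes the posterior for globally smooth curves and is inactive for curves with jumps or kinks. In both cases the posterior settles on one global bandwidth.

The results concern the exact posterior and a fixed curve, and they give no rate for $T_J$. A smooth but very narrow peak falls under Theorem 2, although that limit may be informative only for very large $J$. We have not determined the limit of $T_J$ for polynomials of degree below $m$, or for curves whose only singularities have fractional order, such as Doppler at its endpoints. Equal spacing is used in the form of $F$. Whether a strongly uneven design can reactivate the drift remains open.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

Expand white noise in the trigonometric basis. Its $\beta$-fold integral is a random polynomial of degree at most $\beta$ plus a periodic process with Fourier variances $(2\pi l)^{-2\beta}$, $l\neq0$. So, on the orthogonal complement of the polynomials of degree at most $M$, the quadratic form of $K$ equals that of a circulant matrix with eigenvalues
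$$\frac Jv\sum_{l'\equiv l\ (\mathrm{mod}\ J),\ l'\ne0}\{u(2\pi l')^{-2m}+w(2\pi l')^{-2M}\}.$$
This equals $k_{2|l|}\{1+O(|l/J|^{2m})\}$ for $0<|l|\le J/2$, and is of order $k_J$ for $l=0$.

Interlacing shifts indices by at most $M+1$. It gives the stated upper bound, and the lower bound for $i\le J-M-1$. It also gives $\kappa_i/k_i\to1$, uniformly in $\theta$, as $i\to\infty$ and $i/J\to0$.

For the remaining indices, interpolate any $\xi\in\mathbb R^J$ by disjoint smooth bumps of width $1/J$. The interpolant $g$ vanishes near $0$ and has $\|D^\beta g\|^2\le CJ^{2\beta-1}|\xi|^2$. Hence $R_\beta\succeq cJ^{1-2\beta}I$ and $\kappa_J\ge ck_J$.

In (4), the first $M+1$ terms are $O(\log J)$, since $\kappa_1\le\operatorname{tr}K\le J^C$. The other terms with $i<\delta N$ or $i>N/\delta$ total at most $CN\delta\log(1/\delta)$ for small $\delta$. The rest form a Riemann sum. ∎

### A.2 Proof of Lemma 2

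Place a grid of mesh $J^{-2}$ on $\Theta_J$ in logarithmic coordinates. It has $O(J^{12})$ points. Moving to the nearest grid point changes $I+K$ by a factor within $e^{\pm2/J^2}$ in the matrix order. Since $|f|^2=O(J)$, on the event $|\varepsilon|^2=O(J)$ this changes $q$, $Q$, $\operatorname{tr}S$, $\log\det(I+K)$ and $\ell^\circ$ by $O(1/J)$. It changes $d$ by a factor $1+o(1)$. It therefore suffices to treat grid points.

For $T\succeq0$, Lemma 1 of Laurent and Massart (2000) gives
$$\Pr\big\{|\varepsilon'T\varepsilon-v_0\operatorname{tr}T|>2v_0\big(\sqrt{t\operatorname{tr}T^2}+t\|T\|_{\rm op}\big)\big\}\le2e^{-t}.$$
Take $t=20\log J$ and $T=I$, $S$ or $I-S$. Let $\Omega_J$ be the event that none of these deviations occurs at any grid point, and that $|f'(I-S)\varepsilon|\le C|(I-S)f|\sqrt{\log J}$ at every grid point. A union bound gives $\Pr(\Omega_J)\to1$.

*Case $d\le J^{2/3}$.* Lemma 1 gives $\operatorname{tr}S\le Cd$ and $\operatorname{tr}\chi(K)\ge cd-C$. On $\Omega_J$,
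$$Q=|\varepsilon|^2+q-v_0\operatorname{tr}S+O(\mathcal E),\qquad \mathcal E=\sqrt{(q+d)\log J}+\log J.$$
Expanding the logarithm in (5) proves (b). In general $q\le CJ$ and $\operatorname{tr}S+\mathcal E=o(J)$, so
$$\ell^\circ\ge cq-\{1+o(1)\}\operatorname{tr}S+\log\det(I+K)-C\mathcal E= cq+\operatorname{tr}\chi(K)-o(d)-C\mathcal E.$$
This proves (a) in this case.

*Case $d>J^{2/3}$.* Let $r_i=1/(1+\kappa_i)$, with average $\bar r$. By Lemma 1, $\max_ir_i\asymp\bar r\asymp1/(1+k_J)$. Thus
$$Q\ge v_0J\bar r-C\bar r\sqrt{J\log J}+q-C\sqrt{\bar rq\log J}\ge v_0J\bar r\big(1-C\sqrt{\log J/J}\big).$$
It follows that $\ell^\circ\ge\sum_i\psi(r_i/\bar r)-C\sqrt{J\log J}$. For $i\le cJ^{2/3}$ with $c$ small, $r_i/\bar r\le C(1+k_J)/k_i\le1/2$. Since $\psi\ge0$, we obtain $\ell^\circ\ge cJ^{2/3}$. ∎

### A.3 Proof of Lemma 3

We use two elementary facts. First, let $\zeta\in\mathbb R^J$ vanish in its first and last $M$ coordinates, and let $\xi$ be $(-J)^\beta$ times its $\beta$th backward difference, where $\beta\le M$. Summation by parts and the Cauchy–Schwarz inequality give
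$$\xi'\mathbf g=\Big\langle\sum_j\zeta_j\mathcal B_j,D^\beta g\Big\rangle,\qquad \xi'R_\beta\xi\le J|\zeta|^2. \tag{10}$$
Here $\mathcal B_j$ is the B-spline probability density on $[t_j,t_{j+\beta}]$, and $\sum_{j\in\mathbb Z}\mathcal B_j=J$.

Second, suppose that the functions $\Gamma_J(s,s')$ are uniformly bounded, vanish for $|s-s'|>Ch$, and satisfy $\Gamma_J(s,s)\to\Gamma_\infty$ for each $s\in(0,1)$. Dominated convergence, as in Wiener's lemma on atoms, gives
$$Jh^{2\gamma-1}\iint\Gamma_J\,d\nu\,d\nu=Jh^{2\gamma-1}\{\Delta\Gamma_\infty+o(1)\}=v_0N\{\Gamma_\infty+o(1)\}. \tag{11}$$

*(a) Lower bound.* Fix $x'>\bar x$, $y'>\bar y$ and $\varphi\in C_c^\infty(\mathbb R)$. Let $\nabla$ be the backward difference quotient with step $1/(Jh)$, which tends to zero. Define
$$\xi_j^{(i)}=h^{\gamma-1}\int_{[\sqrt h,\,1-\sqrt h]}(\nabla^i\varphi)\Big(\frac{t_j-s}h\Big)\nu(ds),\qquad \xi=\xi^{(M)}.$$
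By (10), $\xi$ annihilates polynomials of degree below $M$. Applying (10) with $\zeta=(-h)^\beta\xi^{(M-\beta)}$ for $\beta=m,M$ gives, for large $J$,
$$\xi'K\xi\le x'|\xi^{(n)}|^2+y'|\xi^{(0)}|^2.$$

Each of $|\xi^{(i)}|^2$ and $\xi'f$ has the form (11), with $\Gamma_J$ a Riemann sum of mesh $1/(Jh)$. For $\xi'f$, the sum vanishes when $|s-s'|>Ch$ because $e$ is a polynomial on each half-line. The first formula in (3) now yields
$$\liminf\frac q{v_0N}\ge2(-1)^\gamma D^{M-\gamma}\varphi(0)-\|D^M\varphi\|^2-x'\|D^n\varphi\|^2-y'\|\varphi\|^2 .$$
By Plancherel's theorem, the supremum over $\varphi$ is
$$\frac1{2\pi}\int_{\mathbb R}\frac{\omega^{2M-2\gamma}}{\omega^{2M}+x'\omega^{2n}+y'}\,d\omega=\Psi(x',y').$$
Let $(x',y')$ decrease to $(\bar x,\bar y)$ and use monotone convergence.

*(a) Upper bound.* Let $\eta$ be smooth and equal to $e$ outside some interval $[-R,R]$. Fix another such function $\eta_0$ that vanishes on $(-\infty,0]$. Put $\eta_s=\eta$ for $s>Rh$ and $\eta_s=\eta_0$ otherwise, and set
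$$g_\eta(t)=p(t)+h^{\gamma-1}\int\eta_s\Big(\frac{t-s}h\Big)\nu(ds). \tag{12}$$
This function has the same initial values as $p$. Since $v/u=Jh^{2m}/x$, (11) shows that the criterion in (3) at $(g_\eta,0)$ equals
$$v_0N\{\|e-\eta\|^2+\bar x^{-1}\|D^m\eta\|^2+o(1)\}.$$

Let $\rho$ be the Fourier transform of $e-\eta$. The two norms contribute
$$\frac1{2\pi}\int_{\mathbb R}\big\{|\rho|^2+\bar x^{-1}|(i\omega)^{m-\gamma}-(i\omega)^m\rho|^2\big\}\,d\omega.$$
Pointwise minimization gives the value $\Psi(\bar x,0)$, at $\rho_*=(i\omega)^{-\gamma}\omega^{2m}/(\bar x+\omega^{2m})$. The difference $\rho_*-\rho$ is the transform of a function in $H^m(\mathbb R)$, where $C_c^\infty$ is dense. So the infimum over $\eta$ is $\Psi(\bar x,0)$.

*(b)* Take $g=U_0$ and a fixed smooth $A$ in (3). This gives $q\le N\|D^mU_0-A\|^2/x+O(1)$. Density of smooth functions proves the nGP claim, and $A=0$ gives the SS upper bound.

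For the SS lower bound, fix $\varphi\in C_c^\infty(0,1)$ and use (10) with $\beta=m$ and $\zeta_j=N\varphi(t_j)/(xJ)$. Then $|\xi|^2=O(N^2/J)=o(N)$, and $J^{-1}\sum_j\varphi(t_j)\mathcal B_j\to\varphi$ uniformly. Hence
$$q\ge\frac Nx\{2\langle\varphi,D^mU_0\rangle-\|\varphi\|^2-o(1)\}.$$
Take the supremum over $\varphi$. ∎

### A.4 Proof of Lemma 4

In the singular case, $F$ is continuous away from the origin and diverges at the origin and at infinity. So it has a minimizer. Suppose that $y>0$ there, and put
$$\rho(\omega)=\frac{k(\omega)-\omega^{-2\gamma}}{\{1+k(\omega)\}^2}.$$
Locally uniformly in $(x,y)$, this function is $O(\omega^{2M})$ at zero and bounded at infinity. We may therefore differentiate under the integral, and minimality requires
$$\pi\,\partial_yF=\int_0^\infty\omega^{-2M}\rho\,d\omega=0,\qquad \pi\,\partial_xF=\int_0^\infty\omega^{-2m}\rho\,d\omega\ge0 .$$

We apply the classical sign-change argument (Karlin, 1968). Since $\gamma\le m<M$, the function $\omega^{2\gamma}k(\omega)$ is strictly decreasing. The first equation then forces $\rho$ to change sign exactly once, from positive to negative, at some $\omega_0$. Consequently
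$$\pi\,\partial_xF=\int_0^\infty(\omega^{2n}-\omega_0^{2n})\,\omega^{-2M}\rho\,d\omega<0,$$
a contradiction. Hence $y=0$. In the regular case $y=0$ because $\chi$ is strictly increasing.

Beta integrals give
$$\frac1\pi\int_0^\infty\chi(x\omega^{-2m})\,d\omega=2mc_mx^{1/(2m)},\qquad \Psi(x,0)=\frac{x^{(1-2\gamma)/(2m)}}{2m\sin\{(2\gamma-1)\pi/2m\}} .$$
Minimizing over $x$ yields the stated values. ∎

### A.5 Proof of Proposition 1

Work on $\Omega_J$. Put $\Phi=(\ell-\ell_*+2b/u)/N$ and $F_*=F(x_*,0)$. Let $\theta_J$ have $v=v_0$, $x=x_*$ and, for the nGP, $w=1$. Then $y\to0$, and (5) with Lemmas 1–3 gives $\Phi(\theta_J)\to F_*$. Integrating over a logarithmic cell of side $J^{-2}$ around $\theta_J$ gives
$$\int e^{-(\ell-\ell_*)/2}\,d\Pi(\theta)\ge\exp\{-NF_*/2-o(N)\}. \tag{13}$$

Now take any sequence of data in $\Omega_J$ and parameters in $\Theta_J$ with $\limsup\Phi\le F_*$. Since $N=O(J^{1/2})$, Lemma 2(a) gives $q+d=O(N)$. Lemma 2(b) and (5) then give $v\to v_0$.

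Pass to a subsequence on which $(x,y,q/N)$ converges, with $(x,y)\to(\bar x,\bar y)$. In the regular case $2b/u=2bN/(vx)$, which forces $\bar x>0$. Lemmas 1–3 give $\liminf\Phi\ge F(\bar x,\bar y)$. For a regular curve and the nGP, the right side has the further term $\lim q/(v_0N)$. By Lemma 4, $(\bar x,\bar y)=(x_*,0)$ and that further term vanishes.

Hence, for each fixed tolerance $\delta$, there is $c>0$ such that eventually $\Phi\ge F_*+c$ on the part of $\Theta_J$ that violates the stated conditions with tolerance $\delta$. This part contributes at most $J^Ce^{-N(F_*+c)/2}$ to the integral in (13).

It remains to treat $\Theta_J^c$, whose prior mass is at most $Ce^{-cJ^2}$. The integrand in (13) is at most the likelihood ratio of $\theta$ against the true distribution, which has expectation one. By Markov's inequality, $\Theta_J^c$ contributes at most $e^{-cJ^2/2}$ with probability tending to one.

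The posterior mass outside each fixed tolerance is thus at most $e^{-cN}$. A diagonal choice of $\delta_J$ completes the proof. ∎

### A.6 Proof of Lemma 5

For $g\in H^m$ define
$$\mathrm{pen}(g)=\frac vu\|D^mg\|^2+\frac v{\sigma_\mu^2}\sum_{i<m}D^ig(0)^2,\qquad \|g\|_E^2=|\mathbf g|^2+\mathrm{pen}(g).$$
Given $(u,v)$, the SS posterior has squared Cameron–Martin norm $\|g\|_E^2/v$. On $\Theta_J^*$ we have $v\asymp1$ and $u\asymp h^{-2m}/J\asymp h^{2\gamma-2m}$.

Partition $[0,1]$ into intervals $\mathcal I$ of length between $h$ and $2h$. Each contains of order $Jh\to\infty$ design points. On $\mathcal I$, subtract from $g$ its Taylor polynomial of degree $m-1$, and use equivalence of norms on polynomials. This gives
$$\sup_{\mathcal I}|D^{m-1}g|^2\le C\Big\{\frac{h^{1-2m}}J\sum_{t_j\in\mathcal I}g(t_j)^2+h\int_{\mathcal I}(D^mg)^2\Big\}.$$
Consequently
$$\|D^{m-1}g\|_\infty^2\le Cuh\|g\|_E^2,\qquad \|D^{m-1}g\|^2\le Cuh^2\|g\|_E^2. \tag{14}$$
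The posterior variance of $\langle A,D^mU\rangle$ is
$$u\langle A,VA\rangle=v\sup_g\langle A,D^mg\rangle^2/\|g\|_E^2.$$
One integration by parts and (14) prove (8).

For (9), let $Z_0=D^{m-1}U_0$ if $\gamma=m$, and $Z_0=0$ otherwise. With $Z=D^{m-1}\hat U-Z_0$,
$$\langle A,z\rangle-\int A\,d\nu_0=A(1)Z(1)-A(0)Z(0)-\langle DA,Z\rangle .$$
It suffices to show, uniformly on $\Theta_J^*$, that
$$\|Z\|^2=O_P(uh),\qquad Z(0)^2+Z(1)^2=o_P(u). \tag{15}$$
First take $(v,x)=(v_0,x_*)$. Write $\hat U=\hat g+\hat\varepsilon$, the sum of the spline fits to $f$ and to $\varepsilon$.

*Signal.* For $g_\eta$ in (12),
$$|D^{m-1}g_\eta(t)-Z_0(t)|\le C_\eta h^{\gamma-m}\,|\nu|\big([t-C_\eta h,\,t+C_\eta h]\big).$$
The right side has squared $L_2$ norm $O(uh)$. It is $o(\sqrt u)$ at $t=0,1$, because $\nu$ is a finite measure on the open interval.

The criterion in (3) at $g_\eta$ exceeds its minimum by exactly $\|g_\eta-\hat g\|_E^2$. By both bounds in the proof of Lemma 3(a), for any $\delta>0$ we can choose $\eta$ so that this excess is eventually at most $\delta N$. Now (14) gives $\|D^{m-1}\hat g-Z_0\|^2=O(uh)$, and squared endpoint values at most $\{C\delta+o(1)\}u$. Since $\delta$ is arbitrary, the signal part satisfies (15).

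*Noise.* We have $\langle\hat\varepsilon,g\rangle_E=\varepsilon'\mathbf g$ for all $g$. Thus $\|\hat\varepsilon\|_E^2=\varepsilon'S\varepsilon=O_P(N)$. Also, a linear functional of unit dual norm, applied to $\hat\varepsilon$, has variance at most $v_0$. By (14), $\|D^{m-1}\hat\varepsilon\|^2=O_P(uh)$, and its endpoint values have variance $O(uh)$.

*Uniformity.* On $\Theta_J^*$, the two coefficients of $\mathrm{pen}$ vary by factors $1+O(\delta_J)$. Subtracting the normal equations shows that the change in $\hat U$ has squared $E$-norm at most
$$C\delta_J^2\,\mathrm{pen}(\hat g+\hat\varepsilon)\le C\delta_J^2(q+\varepsilon'S\varepsilon)=o_P(N).$$
Another use of (14) proves (15). ∎

### A.7 Proof of Lemma 6

Put $\tilde u=2u/3$, and let $\mathcal C_w$ be the covariance operator of $A$ given $w$. Gaussian integration of (7) gives $2\log\mathsf E_wL^{3/2}=\mathcal Q-\mathcal D$, where
$$\mathcal Q=\frac1{\tilde u}\sup_A\big\{2\langle A,z\rangle-\langle A,(I-V)A\rangle-\tilde u\|A\|_w^2\big\},\qquad
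\mathcal D=\log\det\big\{I+\tilde u^{-1}\mathcal C_w^{1/2}(I-V)\mathcal C_w^{1/2}\big\}.$$

Let $\lambda=(\tilde u/w)^{1/(2n)}$ and $[A]_\lambda^2=\|A\|^2+\lambda^{2n}\|D^nA\|^2$. Uniformly on $\Theta_J^*$, we have $(h/\lambda)^{2n}=3y/(2x)\to0$. For $\lambda\le1$, the scaled Sobolev inequalities are
$$\|A\|_\infty\le C\lambda^{-1/2}[A]_\lambda,\qquad \|D^iA\|\le C\lambda^{-i}[A]_\lambda\quad(i\le n). \tag{16}$$
Lemma 5 therefore gives, uniformly,
$$\langle A,VA\rangle\le o(1)[A]_\lambda^2,\qquad u^{-1/2}\Big|\langle A,z\rangle-\int A\,d\nu_0\Big|\le o_P(1)\lambda^{-1/2}[A]_\lambda. \tag{17}$$

*Upper bound for $\mathcal Q$.* Let $\Gamma$ be the inverse Fourier transform of $(1+\omega^{2n})^{-1}$. On the whole line, the squared dual norm of $\nu$ with respect to $[\cdot]_\lambda$ is
$$\lambda^{-1}\iint\Gamma\{(s-s')/\lambda\}\,\nu(ds)\nu(ds')=\lambda^{-1}\{\Delta\Gamma(0)+o(1)\},\qquad\lambda\to0 .$$

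To transfer this to $[0,1]$, take $\zeta\in C_c^\infty(0,1)$ with $0\le\zeta\le1$. By (16), $[\zeta A]_\lambda\le(1+C_\zeta\lambda)[A]_\lambda$ and
$$\Big|\int(1-\zeta)A\,d\nu\Big|\le C\lambda^{-1/2}[A]_\lambda\int(1-\zeta)\,d|\nu|.$$
The last integral can be made arbitrarily small. So the same asymptotic expression bounds the squared dual norm on $[0,1]$.

Recall that either $\nu_0=0$ or $u\to\Delta$. By (17), for each $\delta>0$ and all sufficiently small fixed $\lambda_0$, with probability tending to one,
$$\mathcal Q\le\{\tfrac32\Gamma(0)+\delta\}/\lambda\qquad(\lambda\le\lambda_0).$$
For $\lambda>\lambda_0$ we have $\tilde u\|A\|_w^2\ge\lambda_0^{2n}\|D^nA\|^2$, and the same argument gives $\mathcal Q\le C/\lambda_0$.

*Lower bound for $\mathcal D$.* All eigenvalues in the determinant are at least one. They are the max–min values of
$$\{\langle A,(I-V)A\rangle+\tilde u\|A\|_w^2\}/(\tilde u\|A\|_w^2).$$
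Restrict to $A$ with zero initial values and apply (17). The $i$th eigenvalue is then at least $\{1-o(1)\}(1+\lambda^{-2n}s_i^2)$, where $s_i$ is the $i$th singular value of $n$-fold integration. The periodic comparison in A.1 gives $s_i\sim(\pi i)^{-n}$.

Sum the logarithms over $i\le R/\lambda$ with $R$ large, and decrease $\lambda_0$ if needed. For large $J$ and $\lambda\le\lambda_0$,
$$\lambda\mathcal D\ge\frac1\pi\int_0^\infty\log(1+\omega^{-2n})\,d\omega-\delta=2n\Gamma(0)-\delta,$$
where the equality follows by integration by parts.

Since $2n>3/2$, a small $\delta$ gives $\mathcal Q-\mathcal D\le0$ for $\lambda\le\lambda_0$. For $\lambda>\lambda_0$ we have $\mathcal Q-\mathcal D\le C/\lambda_0$. ∎

### A.8 Proof of Theorem 1

Choose events of probability tending to one on which Proposition 1 holds for both priors, Lemma 6 holds, and both coefficients in (9) are bounded by a deterministic null sequence. Fix any sequence of data in these events.

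Let $\tilde\Pi_J$ be the product of $\Lambda_0$ and the SS posterior of $(u,v)$. By (7), the Bayes factor is $\mathrm{BF}=\int L\,d\tilde\Pi_J$, and the nGP posterior of $(u,v,A,w)$ has density $L/\mathrm{BF}$ with respect to $\tilde\Pi_J$. For fixed $w$ and $v$ near $v_0$, we have $y=O(N^{2\gamma-2M})=o(\delta_J)$. Hence $\tilde\Pi_J(\Theta_J^*)\to1$.

Given $\theta$, the variable $\langle A,z\rangle-\int A\,d\nu_0$ is centered Gaussian under $\tilde\Pi_J$. Its variance is its squared dual norm with respect to $\|\cdot\|_w$, which is $o(u)$ for fixed $w$ by (9).

By (8), density of $H^1$ in $L_2$, and $0\preceq V\preceq I$, we also have $\langle A,VA\rangle\to0$ for every $A\in L_2$, uniformly on $\Theta_J^*$. Together with (6), these facts show that $L1_{\Theta_J^*}-L_\infty\to0$ in $\tilde\Pi_J$-probability.

Lemma 6 and Fatou's lemma give $\int L_\infty^{3/2}d\Lambda_0\le C$. Uniform integrability then gives
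$$\int|L1_{\Theta_J^*}-L_\infty|\,d\tilde\Pi_J\to0 .$$
By Proposition 1, $\int L1_{\Theta_J^*}\,d\tilde\Pi_J/\mathrm{BF}=\Pi_{\rm nGP}(\Theta_J^*\mid Y)\to1$. Thus $\mathrm{BF}\to\bar L$, and the stated convergence holds for the marginal law of $(u,v,A,w)$.

Finally, condition on $(u,v,A,w,Y)$. By the Cameron–Martin formula, the nGP law of $U$ has density proportional to $\exp(\langle A,D^mU\rangle/u)$ with respect to its SS law. Their Kullback–Leibler divergence is $\langle A,VA\rangle/(2u)$, which tends to zero. Pinsker's inequality and bounded convergence give the joint statement. ∎

### A.9 Proof of Corollary 1

Given $(u,v,Y)$, the SS posterior of $U(t)$ is Gaussian with variance $v\sup_gg(t)^2/\|g\|_E^2$. A smooth bump of height one and width $h$ at $t$ has $\|g\|_E^2\le CJh$ on $\Theta_J^*$. So the conditional density of $U(t)$ is at most $C\sqrt{Jh}$ there.

By Proposition 1 and Theorem 1, every interval of length $l$ has nGP posterior mass at most $Cl\sqrt{Jh}+o_P(1)$, uniformly over intervals. Since $Jh\asymp J^{(2\gamma-1)/(2\gamma)}$, the claim follows. ∎

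### A.10 Proof of Theorem 2

We show that $|SY-f-S_B\varepsilon|^2=o_P(N)$ uniformly on $\Theta_J^*$.

*Bias.* For the nGP, $|(I-S)f|^2\le q\le\delta_JN$. For the SS prior,
$$(I+K)^{-2}\preceq2(I+K)^{-1}-(I+K/2)^{-1}.$$
Halving $K$ amounts to doubling $v$, which halves $x$. Lemma 3(b) therefore gives $|(I-S)f|^2=o(N)$ whenever $v$ is bounded and $x$ has a positive limit. This covers $\Theta_J^*$, and also $S_B$ for either value of $B$.

*Noise.* Let $S_-$ be the SS smoother with $(v,x)=(2v_0,x_*-\delta_J)$. Let $S_+$ be the nGP smoother with $(v,x,y)=(v_0/2,x_*+\delta_J,\delta_J)$. Then $S_-\preceq S\preceq S_+$ on $\Theta_J^*$, and the same holds for $S_B$. By (4), $\operatorname{tr}(S_+-S_-)=o(N)$. Since $0\preceq S-S_-\preceq I$,
$$|(S-S_-)\varepsilon|^2\le\varepsilon'(S_+-S_-)\varepsilon=o_P(N).$$
The same bound applies to $S_B$, which proves the claim.

The posterior mean is the posterior average of $SY$. Since $|SY|\le|Y|=O_P(\sqrt J)$, the complement of $\Theta_J^*$ contributes $O_P(J^{-1/2})$ to it. Hence $|\bar{\mathbf U}-f-S_B\varepsilon|^2$ and $|\bar{\mathbf U}-S_BY|^2$ are both $o_P(N)$.

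By (4) and Chebyshev's inequality,
$$\frac{|S_B\varepsilon|^2}N\to\frac{v_0}\pi\int_0^\infty\frac{d\omega}{(1+\omega^{2m}/x_*)^2}=v_0c_mx_*^{1/(2m)}$$
in probability. Substituting $x_*$ and $N$ gives the error formula.

If $D^mU_0\neq0$, the two priors have different values of $x_*$. By Proposition 1, their posteriors for $(u,v)$ concentrate on disjoint sets, so $T_J\to1$. ∎

### A.11 Proof of Corollary 2

If a piecewise $H^m$ curve is not in $H^m$, let $\gamma-1$ be the lowest order of a derivative that jumps. The curve is then singular of order $\gamma\le m$. Part (a) follows from Theorems 1 and 2.

For (b), the map $U_0\mapsto\mathsf ET_J$ is continuous on $C[0,1]$, because $T_J$ is a bounded function of a Gaussian vector with mean $f$. So $\{\limsup\mathsf ET_J=1\}$ and $\{\liminf\mathsf ET_J=0\}$ are $G_\delta$ sets. The first contains every smooth nonpolynomial function, and the second contains every broken line with a kink. Both are dense, and Baire's theorem applies. ∎
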